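# The Resolvent Complexity of Finite Termination for Sharp Variational Inequality Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many resolvent evaluations a deterministic algorithm needs to solve a monotone variational inequality exactly, when the problem is accessible only through its resolvents. The solution is assumed to be unique, of norm at most $R$, and sharp with modulus $\alpha$. The resolvent parameters are at most $r$, and $K=R/(r\alpha)$. For $1<p\le 2$ and $q=p/(p-1)$, we construct uniformly convex and uniformly smooth norms on $\ell_p$, arbitrarily close to the usual norm, for which every such algorithm needs $K^q$ evaluations, up to a prescribed factor tending to zero arbitrarily slowly. Conversely, $O(K^q)$ evaluations suffice in every smooth, strictly convex space whose dual has an equivalent norm with modulus of convexity of power type $q>2$. We thereby determine the worst exponent over the smooth, strictly convex renormings of each infinite-dimensional uniformly convex and uniformly smooth space.

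**Keywords** Variational inequality problem · Weak sharpness · Finite termination · Resolvent · Lower bound · Renorming

**Mathematics Subject Classifications (2020)** 47J20 · 47J25 · 46B03 · 90C60

## 1 Introduction

Let $C$ be a closed convex subset of a smooth, strictly convex and reflexive real Banach space $E$, and let $F:C\to E^*$ be monotone and continuous. We consider the problem of finding $z\in C$ with

$$\langle x-z,F(z)\rangle\ge 0\quad\text{for all }x\in C. \tag{1}$$

When (1) has a unique solution $z$, weak sharpness of the solution set in the sense of [7, 9] means that, for some $\alpha>0$,

$$\langle x-z,F(z)\rangle\ge\alpha\|x-z\|\quad\text{for all }x\in C. \tag{2}$$

Conversely, (2) and monotonicity imply that $z$ is the only solution.

Conditions of this kind lead to finite termination of algorithms, as shown by Rockafellar [16] and Burke and Ferris [3]. Following work of Hu and Song [7], Matsushita and Xu [9, Theorem 2] treated uniformly convex and uniformly smooth spaces. They proved that the proximal point algorithm, with parameters bounded away from zero, terminates if the solution set is weakly sharp and $F$ is paramonotone. They also showed that one step suffices if its parameter is large enough [9, Theorem 4]. These results do not say how many steps are needed when the parameters are bounded.

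Suppose that the parameters are at most $r$ and that $\|z\|\le R$, and put $K=R/(r\alpha)$. The Hilbert space case was studied further in [10] and by Al-Homidan, Ansari and Nguyen [1, Theorem 4.6], whose bound for constant parameter $r$ is $K^2+1$ iterations. Under (2), an elementary computation gives $\lceil K\rceil$ (see Remark 3). Worst-case bounds for residuals in Hilbert spaces are given in [4, 6, 12], and lower bounds for function values of Bregman methods in [5]. In Banach spaces, Alber, Burachik and Iusem [2] estimated function values through the modulus of convexity of the given dual norm. To our knowledge, the number of resolvent evaluations required for exact solution in the spaces of [9] has not been determined.

The objective of this paper is to find the order of this number, over all deterministic algorithms that access the problem through its resolvents. For problems satisfying (2), we prove the following.

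1. A linear bound fails for norms arbitrarily close to a Hilbert norm, where nearly $K^2$ evaluations can be necessary. No fixed power of $K$ suffices for all uniformly convex and uniformly smooth spaces. This holds even when $C$ is a simplex and $F$ is the gradient of a smooth convex function.
2. In each individual uniformly convex and uniformly smooth space, some power of $K$ suffices, however poor the moduli of its norm are.
3. If such a space is infinite dimensional, the worst exponent over its equivalent smooth, strictly convex norms is the infimum of the power types of convexity of equivalent norms on its dual.

The lower bounds apply a fortiori to all weakly sharp problems. The upper bound is proved only for problems with a unique solution.

Section 2 fixes the model of computation and states the results that we quote. Section 3 contains four lemmas. Section 4 gives a criterion for lower bounds and the polynomial upper bound. Section 5 applies both to renormings.

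## 2 Basic Definitions and Preliminaries

The duality mapping $J:E\to E^*$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$. It is a bijection. We write

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ge0 .$$

Let $T=F+N_C$, where $N_C$ is the normal cone mapping. Then $T$ is maximal monotone, and the resolvent $J_t=(J+tT)^{-1}J$ is single valued on $E$ for each $t>0$ (see [9, 15]). Its fixed points are the solutions of (1).

An *algorithm* knows $E$ and the numbers $R,r,\alpha$. In each *call* it chooses $x\in E$ and $t\in(0,r]$ as a function of the earlier answers, and receives $J_t(x)$. It has no other access to $C$ or $F$, and all other computations are free. Finally it outputs a point of $E$.

Let $N_E(K)$ be the least number of calls within which some algorithm outputs $z$ for every problem satisfying (2) with $\|z\|\le R$. As in [9], no bound on $F$ or on its modulus of continuity is imposed. By rescaling $C$ and $F$ and using the homogeneity of $J$, this number depends on $R,r,\alpha$ only through $K=R/(r\alpha)$.

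A norm is *$q$-convex* if its modulus of convexity is at least $c\varepsilon^q$ for some $c>0$. We put

$$q(E)=\inf\{q\ge2: E^*\text{ has an equivalent } q\text{-convex norm}\}.$$

This number is finite if $E$ is uniformly smooth [13]. If $E^*$ has an equivalent $q$-convex norm, then a suitable multiple $\Theta$ of the $q$th power of that norm satisfies

$$\Theta\Big(\frac{\xi+\zeta}2\Big)\le\frac{\Theta(\xi)+\Theta(\zeta)}2-\frac12\|\xi-\zeta\|^q\quad(\xi,\zeta\in E^*) \tag{3}$$

(see [13, 18]).

A *node* is a finite string $s$ of signs. Its length is $|s|$, its initial segment of length $k$ is $s|k$, and $s\epsilon$ is $s$ followed by $\epsilon\in\{-1,1\}$.

Let $Y$ be a Banach space and let $0<\gamma\le1$. A *shattered tree* in $Y$ of depth $d$ and margin $\gamma$ consists of vectors $u_s$ in the unit ball of $Y$ and numbers $a_s$, for $|s|<d$, and functionals $w_\sigma$ in the unit ball of $Y^*$, for $|\sigma|=d$, such that

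$$\epsilon\,(\langle u_s,w_\sigma\rangle-a_s)\ge\gamma\quad\text{whenever $\sigma$ extends }s\epsilon. \tag{4}$$

Note that (4) forces $|a_s|\le1$. Let $d_Y(\gamma)$ be the supremum of the possible depths. This is the sequential fat-shattering dimension of Rakhlin, Sridharan and Tewari [14], which extends a notion of Littlestone [8].

The following two results are used only for Theorem 4. Put

$$\mathcal R_n(Y)=\sup\ 2^{-n}\sum_{|\sigma|=n}\Big\|\sum_{k=1}^n\sigma_ku_{\sigma|(k-1)}\Big\|,$$

where the supremum is over all families $(u_s)_{|s|<n}$ in the unit ball of $Y$.

**(A)** The chaining and covering bounds of [14] give, for $0<\beta\le1$,

$$\mathcal R_n(Y)\le4\beta n+12\sqrt n\int_\beta^1\sqrt{d_Y(\gamma/2)\log(2en/\gamma)}\,d\gamma .$$

**(B)** If $\mathcal R_n(Y)=O(n^{1-1/q})$ for some $q\ge2$, then $q(Y)\le q$. This is due to Pisier [13]; see Srebro, Sridharan and Tewari [17] for this form of the hypothesis.

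## 3 Lemmas

The first two lemmas serve the upper bound. Lemma 1 says that a proximal point orbit either approaches $z$ quickly or starts far from $Jz$ in the dual space.

**Lemma 1** *Assume (2). For $\xi\in E^*$, let $y_1=J_1(J^{-1}\xi)$, $y_{i+1}=J_1(y_i)$ and $\bar y=\frac1m\sum_{i=1}^my_i$. Then*

$$\langle y_1-z,\xi-Jz\rangle\ge\alpha m\|\bar y-z\|.$$

*Proof* If $g\in T(y)$, then

$$\langle y-z,g\rangle\ge\langle y-z,F(y)\rangle\ge\langle y-z,F(z)\rangle\ge\alpha\|y-z\|. \tag{5}$$

Since $Jy_i-Jy_{i+1}\in T(y_{i+1})$, we have

$$\phi(z,y_i)-\phi(z,y_{i+1})=\phi(y_{i+1},y_i)+2\langle y_{i+1}-z,Jy_i-Jy_{i+1}\rangle\ge2\alpha\|y_{i+1}-z\|.$$

Summing gives

$$\langle y_1-z,Jy_1-Jz\rangle=\tfrac12\phi(z,y_1)+\tfrac12\phi(y_1,z)\ge\alpha\sum_{i=2}^m\|y_i-z\|.$$

Add (5) for $g=\xi-Jy_1\in T(y_1)$ and use the triangle inequality. □

The next lemma approximates an unknown point on the scale of its nearest neighbour in a finite set. The selection by majority balls is borrowed from the robust estimation technique of Nemirovsky and Yudin [11].

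**Lemma 2** *There is a rule which, given a nonempty finite set $Z\subset E$, successively selects at most $1+\lfloor\log_2|Z|\rfloor$ points $y\in Z$, receives a point $\bar y$ for each, and outputs a point $\hat x$ with the following property. If $z\notin Z$, $\delta\le1/24$, and $\|\bar y-z\|\le\delta\|y-z\|$ for all selected $y$, then*

$$\|\hat x-z\|\le7\delta\min_{y\in Z}\|y-z\|.$$

*Proof* Start with $Z'=Z$. For $y\in Z'$, let $\rho(y)$ be the least radius of a closed ball centered at $y$ that contains more than half of $Z'$. Select $y$ minimizing $\rho$, receive $\bar y$, and retain only those $y'\in Z'$ with $\|y'-\bar y\|\le\|y-\bar y\|/5$. Repeat until $Z'$ is empty or the allowed number of selections is reached. Output the last $\bar y$.

Assume the hypotheses, and put $\ell=\|y-z\|>0$ for a selected $y$. Retained points are within $(1+6\delta)\ell/5\le\ell/4$ of $z$. Discarded points are at distance at least $(1-6\delta)\ell/5\ge\ell/7$ from $z$.

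If more than half of $Z'$ were retained, a retained point $y'$ would give $\rho(y)\le\rho(y')\le\ell/2$. The ball of radius $\ell/2$ about $y$ would then contain a retained point, so $\ell\le\ell/2+\ell/4$, which is false. Hence $Z'$ is at least halved each time and ends up empty. The successive values of $\ell$ decrease, so every point of $Z$ is at distance at least $\ell/7$ from $z$ for the last value of $\ell$. Since $\|\hat x-z\|\le\delta\ell$, the result follows. □

We next place a shattered tree inside the derivative of a smooth squared seminorm.

**Lemma 3** *Let $(X,|\cdot|)$ be a Banach space and let $|x_0|=|x_0^*|=\langle x_0,x_0^*\rangle=1$. Suppose that $Y=\ker x_0^*$ contains a shattered tree $(u_s,a_s,w_\sigma)$ of depth $d\ge1$ and margin $\gamma$. Let $U$ be a neighbourhood of $x_0$. Then there are a seminorm $P\le5|\cdot|$, points $v_s$ $(|s|\le d)$ and radii $t_0,\dots,t_d>0$ such that:*

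(a) *$Q=\frac12P^2$ has a Lipschitz continuous derivative;*

(b) *the closed ball of radius $t_{|s|}$ about $v_s$ lies in $U$;*

(c) *if $|s|=n<d$, then $|v_{s\epsilon}-v_s|\le t_n/(10d)$, $t_{n+1}\le t_n/2$, and*

$$\epsilon\,(\langle u_s,Q'(x)\rangle-a_s)\ge\gamma/2\quad\text{whenever }|x-v_{s\epsilon}|\le t_{n+1}.$$

*Proof* Let $0<\tau\le1/4$, and put $\tau_n=\tau(\gamma/(92d))^n$ and $t_n=10d\tau_n$. Define

$$v_\emptyset=x_0,\quad A_\emptyset=1,\qquad v_{s\epsilon}=v_s+\epsilon\tau_{|s|}u_s,\quad A_{s\epsilon}=A_s+\epsilon\tau_{|s|}a_s.$$

Extend $w_\sigma$ to $X$ by requiring $\langle v_\sigma,w_\sigma\rangle=A_\sigma$. Then $|\langle x_0,w_\sigma\rangle-1|\le4\tau$. The projection onto $Y$ along $x_0$ has norm at most $2$, so the extension has norm at most $4$. Fix $\tau$ so small that (b) holds and $|\langle x,w_\sigma\rangle-1|\le\gamma/20$ on all the balls in (b), for all $\sigma$.

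Put $\Delta_\sigma(s)=\langle v_s,w_\sigma\rangle-A_s$. Then $\Delta_\sigma(\sigma)=0$, and

$$|\Delta_\sigma(s')-\Delta_\sigma(s)|\le4\tau_{|s|}\quad\text{if $s'$ extends }s. \tag{6}$$

Let $|s|=n<d$ and $|x-v_{s\epsilon}|\le t_{n+1}$. Suppose that $\sigma'$ extends $s\epsilon$ and $\sigma$ does not. Let $k\le n$ be the length of the longest common initial segment of $\sigma$ and $s\epsilon$. By (4),

$$\Delta_\sigma(\sigma|(k+1))-\Delta_\sigma((s\epsilon)|(k+1))\ge2\gamma\tau_k.$$

With (6), this gives $\Delta_\sigma(s\epsilon)\le8\tau_{k+1}-2\gamma\tau_k$. Also $\Delta_{\sigma'}(s\epsilon)\ge-4\tau_{n+1}$. Therefore

$$\langle x,w_{\sigma'}-w_\sigma\rangle\ge2\gamma\tau_k-12\tau_{k+1}-8t_{n+1}\ge\gamma\tau_k\ge\gamma\tau_d. \tag{7}$$

For a large even integer $m$, let $P(x)=(\sum_\sigma\langle x,w_\sigma\rangle^m)^{1/m}$. Then $P\le4\cdot2^{d/m}|\cdot|\le5|\cdot|$. Property (a) holds because the squared $\ell_m$ norm has a Lipschitz derivative. At the points $x$ considered above,

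$$Q'(x)=\sum_\sigma\pi_\sigma\frac{P(x)^2}{\langle x,w_\sigma\rangle}w_\sigma,\qquad\pi_\sigma=\frac{\langle x,w_\sigma\rangle^m}{P(x)^m},\qquad\sum_\sigma\pi_\sigma=1.$$

For large $m$, every factor $P(x)^2/\langle x,w_\sigma\rangle$ is within $\gamma/4$ of $1$. By (7), for large $m$ the total weight $\pi$ of those $\sigma$ that do not extend $s\epsilon$ is at most $\gamma/12$. Both statements hold uniformly on the finitely many balls. Hence (4) yields

$$\epsilon(\langle u_s,Q'(x)\rangle-a_s)\ge(1-\pi)\gamma-2\pi-\gamma/4\ge\gamma/2.\qquad\square$$

**Lemma 4** *Let $Y$ be an infinite-dimensional uniformly smooth Banach space and let $0<q'<q(Y)$. Then $d_Y(\gamma)\ge\gamma^{-q'}$ for arbitrarily small values of $\gamma$.*

*Proof* By Dvoretzky's theorem, for every $d$ there are $e_1,\dots,e_d\in Y$ with $\frac12\|c\|_2\le\|\sum c_ke_k\|\le\|c\|_2$ for all $c\in\mathbf R^d$. Take $u_s=e_{|s|+1}$, $a_s=0$ and $\langle e_k,w_\sigma\rangle=\sigma_k/(2\sqrt d)$, and extend $w_\sigma$ by the Hahn–Banach theorem. This tree has margin $1/(2\sqrt d)$, which settles the case $q(Y)=2$.

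If $q(Y)>2$, we may assume $q'>2$. If the conclusion failed, then $d_Y(\gamma)=O(\gamma^{-q'})$. By (A) with $\beta=n^{-1/q'}$, we would have $\mathcal R_n(Y)=O(n^{1-1/q'}\sqrt{\log n})$. Then (B) would give $q(Y)\le q'$, a contradiction. □

## 4 Main Results

Our first theorem shows that each level of a tree on which $J$ keeps splitting costs one call. Its proof follows the resisting oracle principle of [11].

**Theorem 1** *Let $E$ be an infinite-dimensional, smooth, strictly convex and reflexive Banach space, let $d\ge1$, and let $\mu,R>0$. Suppose there are radii $t_0,\dots,t_d>0$, points $v_s$ with $\|v_s\|<R$ $(|s|\le d)$, and vectors $u_s$ with $\|u_s\|\le1$ and numbers $a_s$ $(|s|<d)$, such that for $|s|=n<d$ and $\epsilon=\pm1$:*

(i) *$\|v_{s\epsilon}-v_s\|\le t_n/(5d)$ and $t_{n+1}\le t_n/2$;*

(ii) *$\epsilon(\langle u_s,Jx\rangle-a_s)\ge\mu$ whenever $\|x-v_{s\epsilon}\|\le t_{n+1}$.*

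*Then $N_E(K)>d$ for all $K\ge3R/\mu$. This remains true if $C$ is required to be a simplex and $F$ the gradient of a $C^\infty$ convex function.*

*Proof* Choose $r,\alpha$ with $K=R/(r\alpha)$, so that $3r\alpha\le\mu$. Fix an algorithm making at most $d$ calls. Let $V$ be the span of all $u_s$ and $v_s$; it is nonzero by (ii). Let $H\supset V$ be a subspace of dimension $\dim V+d$, and put $\alpha_n=(2-n/d)\alpha$.

We answer the calls first and construct the problem afterwards. After $n$ calls we keep a node $s$ of length $n$, a number $b$, and at most $n$ triples $(y_i,g_i,f_i)\in H\times H^*\times\mathbf R$. The $y_i$ are linearly independent modulo $V$. With $\ell_i(x)=f_i+\langle x-y_i,g_i\rangle$, we maintain

$$\ell_i(y_j)<f_j\quad(i\ne j),\qquad\|g_i\|<3\alpha, \tag{8}$$

$$\ell_i(v_s)<b<f_i-\alpha_n\|y_i-v_s\|,\qquad\|y_i-v_s\|>t_n. \tag{9}$$

Initially $b=0$ and there are no triples.

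*Choice of the next node.* Let the next call be $(x,t)$, and let $\xi=(Jx)|_H$. Choose $\epsilon$ such that $\epsilon(\langle u_s,\xi\rangle-a_s)\le0$. Put $v'=v_{s\epsilon}$, $h=t_n/(5d)$ and $b'=b+3\alpha h$. Then $\ell_i(v')<b'$, $\|y_i-v'\|>t_n-h\ge t_{n+1}$, and

$$f_i-\alpha_{n+1}\|y_i-v'\|>b+\frac\alpha d\,t_n-2\alpha h=b'.$$

Thus the old triples satisfy (9) for $n+1$, $s\epsilon$ and $b'$.

*Choice of the answer.* Fix a Euclidean norm $|\cdot|_2$ on $H$ and let $\chi(y)=\sqrt{1+|y|_2^2}-1$. For $\lambda>0$, define on $H$ the strictly convex function

$$\psi(y)=\max\Big\{\max_i\big(\ell_i(y)+\lambda\chi(y-y_i)\big),\ b'+\alpha_{n+1}\|y-v'\|+\lambda\chi(y-v')\Big\}.$$

For small $\lambda$, its Lipschitz constant is less than $3\alpha$, we have $\psi(v')=b'$, and only the $i$th term is active near $y_i$. In particular, $\psi(y_i)=f_i$ and $\psi'(y_i)=g_i$.

Let $y$ minimize $\frac12\|\cdot\|^2-\xi+t\psi$ on $H$. Then

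$$g:=\frac{\xi-(Jy)|_H}t\in\partial\psi(y). \tag{10}$$

Hence $\|g\|<3\alpha$ and $\epsilon(\langle u_s,Jy\rangle-a_s)<3r\alpha\le\mu$. By (ii), $\|y-v'\|>t_{n+1}$.

If $y=y_i$ for some $i$, then $g=g_i$. In this case we answer $y_i$ and add no triple.

Otherwise, (8) and (9) continue to hold after adding $(y,g,\psi(y))$. Indeed, the required lower bounds for $\psi(y)$ are strict because $\chi>0$ away from $0$. The new affine function is strictly below $\psi$ at each $y_i$ and at $v'$, by strict convexity.

All these inequalities are strict, and $y\mapsto(Jy)|_H$ is continuous on $H$. We may therefore move $y$ slightly, out of the proper subspace $V+\operatorname{span}\{y_i\}$, while keeping the third entry and redefining $g$ by the quotient in (10). We add the resulting triple and answer with its first entry.

*Construction of the problem.* When the algorithm stops, choose $z\in V$ close to the current $v_s$ and different from the output, so that $\|z\|<R$ and

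$$\ell_i(z)<b<f_i-\alpha\|y_i-z\|\quad\text{for all }i.$$

The vectors $y_i-z$ are linearly independent. Hence there is $g_0\in H^*$ with $\langle y_i-z,g_0\rangle=\alpha\|y_i-z\|$ for all $i$. Put $y_0=z$ and $\ell_0(x)=b+\langle x-z,g_0\rangle$.

For every $j\ge0$, the function $\max_{i\ge0}\ell_i$ equals $\ell_j$ near $y_j$. Convolution with an even $C^\infty$ probability density of sufficiently small support preserves this property. Composing with a bounded projection of $E$ onto $H$, we obtain a $C^\infty$ convex function whose gradient $F$ satisfies $F(y_j)|_H=g_j$ for all $j\ge0$.

Let $C=\operatorname{conv}\{y_j:j\ge0\}$. This is a simplex, and (2) follows from the choice of $g_0$ and the triangle inequality. If the call $(x,t)$ was answered by $y_i$, then $Jx-Jy_i-tF(y_i)$ vanishes on $H$, so it belongs to $N_C(y_i)$. Thus $y_i=J_t(x)$. All answers are correct for this problem, and the output is not its solution. □

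**Remark 1** Gradients of convex functions are paramonotone. In a uniformly convex and uniformly smooth space, the problems above therefore satisfy the hypotheses of [9, Theorem 2(i)].

We now prove the upper bound. It assumes nothing about the moduli of the norm that defines the resolvent.

**Theorem 2** *Let $E$ be a smooth, strictly convex and reflexive Banach space such that $E^*$ has an equivalent $q$-convex norm, where $q>2$. Then*

$$N_E(K)\le cK^q\quad\text{for all }K\ge1.$$

*The constant $c$ depends only on $q$ and on $\Lambda=\sup_{\|\zeta\|\le1}\Theta(\zeta)$, where $\Theta$ is as in (3).*

The algorithm searches for $Jz$ with the half-spaces of Lemma 1, and measures progress by $\Theta$ as in the perceptron argument. These half-spaces depend on the unknown point $z$. We therefore estimate them recursively, and arrange that an inaccurate estimate itself yields a deep cut.

*Proof* Normalize $R=r=1$ and $\alpha=1/K$. Whenever a call returns $y$, we use one more call to test whether $J_1(y)=y$, and stop if so. This doubles the count. We describe a procedure with $O(K^q)$ calls and derive a contradiction from the assumption that none of them returns $z$.

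For a nonempty closed convex set $W\subset E^*$, let $\nu(W)=\min_W\Theta$ and let $\xi_W$ be the minimizer. By (3),

$$\Theta(\zeta)\ge\nu(W)+\|\zeta-\xi_W\|^q\quad(\zeta\in W). \tag{11}$$

Since $q>2$, there is an integer $B\ge2$ such that $L=B^{1/q}$ and $M=\lceil352L^2\rceil$ satisfy $M<B$. For $0\le i\le j$, put

$$b_j=(\alpha L^j/2)^q=B^jb_0,\qquad\kappa_{ij}=\tfrac12L^i4^{i-j}.$$

A *record of level $i$* is a triple $(\xi,y,\bar y)$, where $y=y_1$ and $\bar y$ are obtained from $\xi$ as in Lemma 1 with $m=M^i$. It costs $M^i$ calls. Associate with it the function

$$G(x,\zeta)=\alpha^{-1}\langle y-x,\xi-\zeta\rangle-M^i\|\bar y-x\|.$$

For $j\ge i$, call $\zeta$ *$j$-admissible* for the record if

$$G(z,\zeta)+\kappa_{ij}\|y-z\|\ge0.$$

By Lemma 1, $Jz$ is always $j$-admissible. The algorithm never has to test admissibility.

*The procedures.* The procedure $\mathcal A_0(W)$ computes the record of level $0$ with $\xi=\xi_W$. For $j\ge1$, the procedure $\mathcal A_j(W)$ sets

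$$W_0=\{\zeta\in W:\Theta(\zeta)\le\nu(W)+b_j\}$$

and performs the following round for $l=1,\dots,B$, stopping if some $W_l$ is empty.

1. Run $\mathcal A_{j-1}(W_{l-1})$. Let $\mathcal L_l$ be the list of all records computed in that run.
2. Apply the rule of Lemma 2 to the set of points $y$ occurring in $\mathcal L_l$. When it selects $y$, compute the record of level $j$ from a corresponding $\xi$ and supply its $\bar y$. Let $\hat x$ be the output.
3. Let $W_l$ consist of all $\zeta\in W_{l-1}$ that satisfy
$$G(\hat x,\zeta)+2\kappa_{ij}\|y-\hat x\|\ge0 \tag{12}$$
for every record in $\mathcal L_l$, where $i$ is the level of that record.

The sets $W_l$ are closed and convex. By induction, every record computed in $\mathcal A_j(W)$ has level at most $j$ and has $\xi\in W$. If $j\ge1$, it has $\xi\in W_0$.

*Claim. If $\zeta\in W$ is $j$-admissible for all records computed in $\mathcal A_j(W)$, then $\Theta(\zeta)\ge\nu(W)+b_j$.*

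For $j=0$, admissibility reads $\langle y-z,\xi_W-\zeta\rangle\ge\frac\alpha2\|y-z\|$. Since $y\ne z$, we get $\|\xi_W-\zeta\|\ge\alpha/2$, and (11) applies.

Let $j\ge1$, assume the claim for $j-1$, and let $\zeta$ be as in the claim. We may assume $\zeta\in W_0$. By (11), $W_0$ has diameter at most $\alpha L^j$. For each record of level $j$, the admissibility of $\zeta$ therefore gives

$$M^j\|\bar y-z\|\le\tfrac32L^j\|y-z\|.$$

So Lemma 2 applies in every round, with $\delta=\frac32(L/M)^j\le1/24$. Writing $\delta_j=11(L/M)^j\le1/4$, we obtain

$$\|\hat x-z\|\le\delta_j\|y-z\|\quad\text{for every record in }\mathcal L_l.$$

Consider such a record, of level $i<j$. Since $M\ge352L^2$,

$$L^j\delta_j\le11\cdot352^{-j}\le\kappa_{ij}/4,\qquad M^i\delta_j\le11L^i\,352^{i-j}\le\kappa_{ij}/4.$$

Consequently, for all $\zeta'\in W_0$,

$$|G(\hat x,\zeta')-G(z,\zeta')|\le(L^j+M^i)\|\hat x-z\|\le\tfrac12\kappa_{ij}\|y-z\|.$$

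Moreover, $\frac34\|y-z\|\le\|y-\hat x\|\le\frac54\|y-z\|$ and $\kappa_{i,j-1}=4\kappa_{ij}$. For points of $W_0$, it follows that

$$j\text{-admissible}\ \Longrightarrow\ (12)\ \Longrightarrow\ (j-1)\text{-admissible}.$$

The first implication shows that $\zeta\in W_l$ for every $l$, so all $B$ rounds are performed. The second, with the induction hypothesis, gives $\nu(W_l)\ge\nu(W_{l-1})+b_{j-1}$. Hence

$$\Theta(\zeta)\ge\nu(W_B)\ge\nu(W)+Bb_{j-1}=\nu(W)+b_j,$$

which proves the claim.

*The number of calls.* The procedure $\mathcal A_j$ uses at most $n_j$ calls, where $n_0=1$ and

$$n_j=B\big(n_{j-1}+M^j(1+\lfloor\log_2n_{j-1}\rfloor)\big).$$

The crude estimate $n_j\le2B^{j+1}n_{j-1}$ gives $\log n_j=O(j^2)$. Thus

$$\frac{n_j}{B^j}\le\frac{n_{j-1}}{B^{j-1}}+O\big(j^2(M/B)^j\big).$$

Since $M<B$, we have $n_j=O(B^j)$, with a constant depending only on $q$.

Finally, run $\mathcal A_j$ on the unit ball of $E^*$, where $j$ is the least index with $b_j>\Lambda$. Then $B^j\le\max\{1,B\Lambda(2K)^q\}$. The claim applied to $\zeta=Jz$ gives $\Lambda\ge\Theta(Jz)\ge b_j$, which is the desired contradiction. □

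**Remark 2** Theorem 2 applies with every $q>q(E)$. For problems with a unique solution, it therefore gives a polynomial bound in every space covered by [9, Theorem 2]. The algorithm consists of runs of the proximal point algorithm from suitably chosen starting points. We make no such claim for a single uninterrupted run.

## 5 Applications

We now construct norms for which Theorem 1 matches Theorem 2. The two constructions share the following step.

Let $|\cdot|$ be a uniformly convex and uniformly smooth norm on an infinite-dimensional Banach space, with duality mapping $J^0$. Let $Q_j$ be obtained from Lemma 3 for a tree of depth $d_j$ and margin $\gamma_j$, and a neighbourhood $U_j\subset\{x:|x|\le4/3\}$. For weights $\eta_j>0$, define

$$\tfrac12\|x\|^2=\tfrac12|x|^2+\sum_j\eta_jQ_j(x). \tag{13}$$

Suppose that the series converges uniformly on bounded sets and that $\|\cdot\|\le2|\cdot|$. Let $E$ be the resulting space.

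The space $E$ is uniformly convex. Indeed, if $2\|x_n\|^2+2\|y_n\|^2-\|x_n+y_n\|^2\to0$ for bounded sequences, then the same holds for $|\cdot|$ by convexity of the $Q_j$, and so $x_n-y_n\to0$.

It is also uniformly smooth. A convex function that is uniformly small on a ball has a small Lipschitz constant on the concentric ball of half the radius. Hence the series in $J=J^0+\sum_j\eta_jQ_j'$ converges uniformly on bounded sets, and $J$ is uniformly continuous on bounded sets.

Suppose further that, for every vector $u_s$ of the $j$th tree,

$$\langle u_s,Jx-\eta_jQ_j'(x)\rangle\ \text{ stays within $\eta_j\gamma_j/4$ of a constant for }x\in U_j. \tag{14}$$

By Lemma 3, the hypotheses of Theorem 1 then hold with the vectors $u_s/2$, suitably adjusted numbers $a_s$, $\mu=\eta_j\gamma_j/8$ and $R=3$. Therefore

$$N_E(K)>d_j\quad\text{for all }K\ge\frac{72}{\eta_j\gamma_j}. \tag{15}$$

**Theorem 3** *Let $1<p\le2$, $q=p/(p-1)$ and $0<\eta\le1$. Let $\omega:[1,\infty)\to(0,1]$ tend to $0$ at infinity. There is a uniformly convex and uniformly smooth norm on $\ell_p$, with $\|x\|_p\le\|x\|\le(1+\eta)\|x\|_p$, for which*

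$$N_E(K)\ge\omega(K)K^q\quad\text{for all sufficiently large }K.$$

*For every equivalent smooth, strictly convex norm on $\ell_p$, one has $N_E(K)=O(K^q)$ if $p<2$, and $N_E(K)=O(K^{2+\delta})$ for every $\delta>0$ if $p=2$.*

*Proof* The upper bounds follow from Theorem 2, since the norm of $\ell_q$ is $q$-convex.

For the lower bound we may assume $\omega(K)\ge1/K$. Put $d(K)=\lceil\omega(K)K^q\rceil$. Then $d(K)\to\infty$ and $d(K)^{1/q}/K\to0$ as $K\to\infty$. The positive numbers

$$\eta_j=\min\Big\{\frac\eta{25},\ 72\sup_{K:\,d(K)\ge j}\frac{d(K)^{1/q}}K\Big\}$$

are nonincreasing and tend to $0$.

Split the coordinates into disjoint blocks, the $j$th of size $j+1$. Denote the unit vectors of the $j$th block by $e_0,\dots,e_j$. Apply Lemma 3 in this block with $x_0=e_0$ and the tree

$$u_s=e_{|s|+1},\qquad a_s=0,\qquad w_\sigma=j^{-1/q}\sum_{k=1}^j\sigma_ke_k^*.$$

It has depth $j$ and margin $\gamma_j=j^{-1/q}$. Compose the resulting seminorm with the coordinate projection onto the block. Since this projection has norm one, the conclusions of Lemma 3 hold in $\ell_p$, with $U_j$ a ball about $e_0$ of any prescribed radius. Choose the radius at most $1/3$ and so small that $\|J^0x-J^0e_0\|_q\le\eta_j\gamma_j/4$ on $U_j$.

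Since $p\le2$, the squares of the norms of the blocks of $x$ sum to at most $\|x\|_p^2$. Hence

$$\sum_{j\ge n}\eta_jQ_j(x)\le\tfrac{25}2\eta_n\|x\|_p^2.$$

So (13) converges uniformly on bounded sets, and $\|x\|\le(1+\eta)\|x\|_p$.

For $i\ne j$, the functional $Q_i'(x)$ vanishes on the $j$th block. Thus (14) holds. For large $K$ and $j=d(K)$, we have $\eta_j\ge72j^{1/q}/K$, and (15) gives $N_E(K)>d(K)$. □

**Remark 3** In a Hilbert space, let $y=J_r(x)\ne z$ and $g=(x-y)/r$. By (5), $\|g\|\ge\alpha$ and

$$\|x-z\|^2=\|y-z\|^2+2r\langle y-z,g\rangle+r^2\|g\|^2\ge(\|y-z\|+r\alpha)^2.$$

So the proximal point algorithm started at $0$ reaches $z$ within $\lceil K\rceil$ steps. Theorem 3 with $p=2$ shows that an arbitrarily small change of the norm can raise the exponent to $2$, for all deterministic algorithms at once. Letting $p\to1$ shows that no fixed power of $K$ bounds the number of steps in all the spaces of [9, Theorem 2], even with constants depending on the space.

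Our last result determines the worst exponent for a general space.

**Theorem 4** *Let $(X,|\cdot|)$ be an infinite-dimensional, uniformly convex and uniformly smooth Banach space. If $E$ is $X$ with any equivalent smooth, strictly convex norm, then*

$$\limsup_{K\to\infty}\frac{\log N_E(K)}{\log K}\le q(X).$$

*For every $0<\eta\le1$, equality holds for some uniformly convex and uniformly smooth norm with $|x|\le\|x\|\le(1+\eta)|x|$.*

*Proof* The inequality follows from Theorem 2, applied with each $q>q(X)$.

Fix a unit vector $x_0$ and let $Y=\ker J^0x_0$. Since $X^*$ is isomorphic to $Y^*\oplus\mathbf R$, we have $q(Y)=q(X)$. Let $0<q_j<q(X)$ with $q_j\to q(X)$, and put $\eta_1=\eta/50$.

Given $\eta_j$ and $Q_1,\dots,Q_{j-1}$, use Lemma 4 to choose a shattered tree in $Y$ with margin $\gamma_j\le\eta_j^{\,j}$ and depth $d_j\ge\gamma_j^{-q_j}$. Choose a ball $U_j$ about $x_0$, of radius at most $1/3$, on which $J^0+\sum_{i<j}\eta_iQ_i'$ differs from its value at $x_0$ by at most $\eta_j\gamma_j/8$. Let $Q_j$ be given by Lemma 3, and put $\eta_{j+1}=\eta_j\gamma_j/800$.

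Since $25\sum_j\eta_j\le\eta$, the series (13) converges uniformly on bounded sets and $\|x\|\le(1+\eta)|x|$. We have $|Q_i'(x)|\le25|x|$, so for $x\in U_j$,

$$\sum_{i>j}\eta_i|Q_i'(x)|\le100\,\eta_{j+1}=\eta_j\gamma_j/8.$$

Thus (14) holds. Put $K_j=72/(\eta_j\gamma_j)$. Then $K_j\to\infty$ and $K_j\le72\gamma_j^{-1-1/j}$, while (15) gives $N_E(K_j)>\gamma_j^{-q_j}$. Hence the upper limit is at least $q(X)$. □

**Remark 4** (i) The same geometric exponent governs regret in online linear optimization [17], which is the source of the argument in Lemma 4. Here it governs only the worst equivalent norm, as Remark 3 shows.

(ii) The proof of Theorem 2 uses one point $Jz$ that is admissible for all records. We do not know whether the same upper bound holds for weakly sharp solution sets with more than one point.
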